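\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\oT}{\overline T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\sS}{\mathsf S}
\newcommand{\sV}{\mathsf V}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Group Testing and Short Loops:\\ the two-stage optimum to within a fraction of a test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ items is defective independently with probability $p=N^{-\beta}$,
and $\oT(N,p)$ is the least mean number of group tests that find all
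defectives, without error, in two stages. M\'ezard and Toninelli found the
leading term of $\oT(N,p)$ for $\beta<1/2$. We determine $\oT(N,p)$ up to an
\emph{additive} $o(1)$ for every $\beta\in(\beta_0,1)$, where
$\beta_0=1/(2+\kappa)=0.48999\ldots$ and
$\kappa=-\log_2(1-\frac12e^{-2/\log 2})$. We also compare $\oT(N,p)$ with the
value predicted by regular pool designs without short loops, and find three
regimes. For $\beta>1/2$, loops of length four are unavoidable and cost about
$\frac12(\log_2p)^2$ extra tests. For $\beta_0<\beta\le1/2$ the prediction is
exact up to $o(1)$. For $\beta<\beta_0$ loops help: designs containing Latin
squares save $Np^{2+\kappa+o(1)}$ tests, and this exponent is optimal.
\end{abstract}

\begin{IEEEkeywords}
Group testing, two-stage algorithms, finite-size corrections
\end{IEEEkeywords}

\section{Introduction}

In {\sl Group Testing} a few {\sl defective} items have to be located in a
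large population. One may select any {\sl pool} of items and learn whether it
holds a defective. The method goes back to Dorfman's work on blood screening
\cite{Dorfman}, and its later uses in biology, communications and computing
are surveyed in \cite{survey}. All answers are assumed here to be correct.

The problem has several versions, according to what is known about the
defectives, how many rounds of parallel tests are allowed, and whether the
output may be wrong. We take the {\sl probabilistic} version, where items are
defective independently and the cost is the mean number of tests. We allow
{\sl two stages} and require the output to be {\sl always correct}, as in
\cite{Knill,BL,MT}. This requirement matters: if a vanishing probability of
error is tolerated, two stages reach the counting bound \cite{Scarlett,CGHL},
which they cannot do otherwise \cite{MT}.

When the defect probability is a negative power of the population size, the
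optimal cost grows polynomially, and its leading term does not reveal the loop
structure of the pool design. Our purpose is to compute the cost precisely
enough to see this structure.

\section{Notation and results}\label{results}

The variables $x_1,\dots,x_N\in\{0,1\}$ are independent with $\PP(x_i=1)=p$.
Logarithms are natural unless a base is shown, $q:=1-p$ and $\ell:=|\log p|$.
The first stage is a bipartite graph $\mathcal G$ between the variables and $M$
tests. We identify a test $a$ with its pool and write $d_a:=|a|$. A test is
positive if it contains a defective.

A variable is a {\sl suspect} if all its tests are positive, and a {\sl sure
zero} otherwise. A {\sl sure one} is a variable which is the only suspect in
some test. The other suspects are {\sl undetermined}, and the second stage
tests them individually. Nothing cheaper is possible: if $S$ is the set of
suspects and $i$ is undetermined, then $S$ and $S\setminus\{i\}$ both explain
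the first stage, and only a pool meeting $S$ in $\{i\}$ separates them. Let
$H_i$ and $U_i$ be the probabilities that $i$ is undetermined, given $x_i=0$
and given $x_i=1$ respectively. Then
\begin{equation}\label{cost}
T(\mathcal G):=M+\sum_{i=1}^N(qH_i+pU_i),\qquad
\oT(N,p):=\min_{\mathcal G}T(\mathcal G).
\end{equation}
Placing two graphs side by side shows that $\oT$ is subadditive in $N$. As in
\cite{MT}, the case $\beta=0$ of $p=N^{-\beta}$ means that $N\to\infty$ before
$p\to0$.

For an integer $L$ and a real $K\ge2$ put
\begin{gather*}
\theta(K):=1-q^{K-1},\qquad r(K):=1/\theta(K)-1,\qquad y(K):=-\log\theta(K),\\
f_L(K):=\big[q(1-\theta(K)^{L-1})\big]^{K-1},\qquad u_L(K):=(1-f_L(K))^L,\\
\phi_L(K):=L/K+q\,\theta(K)^L+p\,u_L(K).
\end{gather*}
A graph with variable degree $L$, test degree $K$ and girth above $8$ costs
exactly $N\phi_L(K)$; see \cite[Eqs.~(19), (20)]{MTT}. Let
\[
L_0:=\log_2\frac{(\log2)^2}{p},\qquad
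\cL:=\{\lfloor L_0\rfloor,\lfloor L_0\rfloor+1\}.
\]
For $L\in\cL$ let $K_L$ minimize $\phi_L$, and set $\Phi_L:=\phi_L(K_L)$ and
$\Phi:=\min_{L\in\cL}\Phi_L$. Other degrees do no better (Lemma~\ref{opt}), so
$N\Phi$ is the best value predicted in the absence of short loops. Finally
define
\begin{gather}
w(m):=\frac{\lfloor m\rfloor(2m-\lfloor m\rfloor-1)}{m^2},\qquad
m_L:=\frac{(L-1)K_L^2}{LN},\qquad
\Lambda_L:=\frac{r(K_L)}2(L-1)^2w(m_L),\\
\kappa:=-\log_2\Big(1-\tfrac12e^{-2/\log2}\Big)=0.0408\ldots,\qquad
\beta_0:=\frac1{2+\kappa}=0.48999\ldots
\end{gather}
The convex function $m^2w(m)$ interpolates $m(m-1)$ linearly between the
integers. The function $w$ is continuous, vanishes on $(0,1]$, tends to $1$,
and satisfies $0\le mw'(m)\le2$ off the integers.

Our main results are the following.

\begin{theorem}\label{main}
Fix $\delta\in(0,1/25]$. As $p\to0$, uniformly in $N\ge p^{-1-\delta}$,
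\begin{equation}
\Big|\oT(N,p)-\min_{L\in\cL}\big(N\Phi_L+\Lambda_L\big)\Big|
\le p^{\delta/5}+Np^{2+\kappa-o(1)}.
\end{equation}
In particular the left side tends to $0$ when $p=N^{-\beta}$ with
$\beta_0<\beta<1$.
\end{theorem}

\begin{theorem}\label{phases}
For $p=N^{-\beta}$,
\begin{equation}
\oT(N,p)-N\Phi=
\begin{cases}
-Np^{2+\kappa+o(1)}&\text{if }0\le\beta<\beta_0,\\
o(1)&\text{if }\beta_0<\beta\le1/2,\\
\frac12(\log_2p)^2+O(|\log p|)&\text{if }1/2<\beta<1.
\end{cases}
\end{equation}
\end{theorem}

The first case shows that the exponent $2+\kappa$ in Theorem~\ref{main}, and
with it the threshold $\beta_0$, cannot be improved. Expanding $\Phi$ gives a
coarser but more familiar statement, in which $\|\cdot\|$ is the distance to
the nearest integer.

\begin{corollary}\label{cor}
For every $\beta\in[0,1)$,
\begin{equation}\label{expansion}
\frac{\oT(N,p)}{Np}=\frac{\ell+1+2\log\log2}{(\log2)^2}
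+(1-\log2)\frac{\|L_0\|^2}{\ell}+O(\ell^{-2}).
\end{equation}
\end{corollary}

Let us compare this with earlier work. Berger and Levenshtein \cite{BL} showed
that $\oT$ has order $Np\ell$ for $0<\beta<1$. M\'ezard and Toninelli \cite{MT}
proved that $\oT/(Np\ell)\to(\log2)^{-2}$ for $\beta<1/2$, and there they
placed the coefficient of $Np$ between $(1+2\log\log2)/(\log2)^2=0.555\ldots$
and $2$. For $1/2\le\beta<1$ they placed the leading constant between
$(\log2)^{-2}$ and $e$. The one-stage analysis of Johnson, Aldridge and
Scarlett \cite{JAS} produces the constant $(\log2)^{-2}$ at every sparsity, so
we do not count the leading term for $\beta\ge1/2$ as our contribution. For
fixed $p$, Aldridge \cite{Aldridge} gave close upper and lower bounds when all
suspects must be retested, and doubly regular designs are analyzed in
\cite{TTS}. We know of no earlier result that locates $\oT$ even to within
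$o(Np)$ in these regimes. We do not treat $Np=N^{o(1)}$, and for
$\beta\le\beta_0$ we do not reach additive precision $o(1)$.

The upper bounds come from two ensembles of graphs. In the rest of the paper
$p$ is small and
\[
N\ge p^{-1-\delta},\qquad\tau:=p^{\delta/4},\qquad
\eta:=p+1/(Np)\le2\tau^4.
\]
Note that $p^{\kappa}$ is smaller than $\tau^2$ by a power of $p$. The letter
$c$ denotes small positive constants. These and all implied constants depend
at most on $\delta$, and $\tO$ also hides a fixed power of $\ell$.

{\sl Packing graphs.} Fix $L\in\cL$. Let $h$ be the largest integer with
$L^h\le(Np)^{1/4}$, and let $M$ be the multiple of $L^h$ nearest to $NL/K_L$.
By Wilson's theorem \cite{Wilson}, there are at least $n^{1/17}-2$ mutually
orthogonal Latin squares of every large order $n$, hence at least $L-1$ when
$n\ge(Np)^{3/4}$. Equivalently, $L$ disjoint groups of $n$ points have $n^2$
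transversals which cover each pair from different groups once, and which split
into $n$ partitions of the points. For $v=1,\dots,h$, cut $\{1,\dots,M\}$ into
$L^{v-1}$ equal intervals, cut each of these into $L$ equal intervals used as
groups, and take such transversals. The result is a list of $L$-sets, ordered
as a sequence of partitions of $\{1,\dots,M\}$. It covers no pair twice, and
it covers a fraction $\rho\ge1-L^{-h}$ of all pairs. Concatenate copies of
this list, each relabeled by an independent uniform permutation of the tests.
The $i$-th set gives the tests of variable $i$, for $i\le N$.

\begin{theorem}\label{pack}
The mean cost of a packing graph is at most
$N\Phi_L+\Lambda_L+\tO(\tau)+Np^{2+\kappa-o(1)}$.
\end{theorem}

{\sl Latin graphs.} Take $L\in\cL$ with $\Phi_L=\Phi$, let
$K=\lfloor K_L\rfloor$, and suppose that $K^2$ divides $N$. Split the variables
into {\sl squares}, each a copy of $\{v\in\mathbb Z_K^3:v_1+v_2+v_3=0\}$. In
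every square test the $3K$ {\sl lines} obtained by fixing one coordinate. The
remaining tests, called {\sl global}, are the blocks of $L-3$ independent
uniform partitions of all the variables into $K$-sets.

\begin{theorem}\label{latin}
The mean cost of a Latin graph is at most $N\Phi-Np^{2+\kappa+o(1)}+\tO(1)$.
\end{theorem}

Section~\ref{lower} proves a lower bound valid for all graphs.
Section~\ref{upper} proves Theorem~\ref{pack} and deduces Theorem~\ref{main}
and Corollary~\ref{cor}. Section~\ref{upper2} proves Theorem~\ref{latin} and
deduces Theorem~\ref{phases}.

\section{Lower bound on $\oT(N,p)$}\label{lower}

\begin{theorem}\label{low}
$\oT(N,p)\ge\min_{L\in\cL}(N\Phi_L+\Lambda_L)-\tO(\tau)-Np^{2+\kappa-o(1)}$.
\end{theorem}

We borrow two ideas from \cite{MT}: the cost of each test is shared among its
variables, and increasing events are positively correlated (the FKG inequality
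\cite{FKG}). To go further, we show that a variable with a nearly optimal share
has a nearly regular neighborhood. We then measure the loss in the FKG
inequality, and show that irregularities cost more than they can save on
undetermined ones. Four lemmas are needed; they are proved after the theorem.

For $d\in[2,\infty)^L$ let $A(d):=\sum_a1/d_a+q\prod_a\theta(d_a)$ and
$y_a:=y(d_a)$. Write $A_L(K)$ when all entries equal $K$.

\begin{lemma}\label{opt}
(a) As a function of $(y_a)$, $A$ has Hessian at least $cp$ times the identity
on the cube $\max_a|y_a-\log2|\le c$.

(b) If $L\in\cL$ and $y(K)=y(K_L)+O(\tau)$, then $Ly(K)=L_0\log2+o(1)$ and,
with $\theta=\theta(K)$,
\[
Kp\to\log2,\quad K\theta^{L-1}\to\frac2{\log2},\quad
u_L(K)=p^{\kappa+o(1)},\quad pK^2\theta^Lr(K)=1+\tO(\tau).
\]

(c) Every $d\in[2,\ell^2/p]^L$, for any $L\ge0$, has $A(d)\ge\Phi-p\tau^2$. If
also $A(d)\le\Phi+2p\tau^2$, then $L\in\cL$ and $y_a=y(K_L)+O(\tau)$ for all
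$a$.

(d) $\Phi=\inf_{L,K}\phi_L(K)$, and $\Phi/p$ equals the right side of
\eqref{expansion}.
\end{lemma}

\begin{lemma}\label{cover}
Let $(P_b)$ be a finite family of sets of variables with
$\theta_b:=1-q^{|P_b|}\in[1/3,2/3]$. Let $r_b:=1/\theta_b-1$, let $n_l$ be the
number of sets containing the variable $l$, and put
\[
s:=p\sum_{l:\,n_l\ge2}n_l,\qquad
\chi:=p\sum_l\Big[\prod_{b:\,l\in P_b}(1+r_b)-1-\sum_{b:\,l\in P_b}r_b\Big].
\]
Write the probability that every $P_b$ contains a defective as
$\Pi\prod_b\theta_b$. Then $s\le8\chi$, and

(a) $\Pi=1+\chi+O(\chi^2)$ if $\chi\le c$;

(b) $\Pi\le e^{O(\chi)}$ if $s\le c$;

(c) $\Pi\ge1+c\min(\chi,1)$ always.
\end{lemma}

Now fix any graph without empty tests. Its cost is $\sum_iT_i$, where
\[
T_i:=\sum_{a\ni i}1/d_a+qH_i+pU_i .
\]
Call $i$ {\sl good} if $T_i\le\Phi+p\tau^2$, and {\sl bad} otherwise. Call a
test {\sl large} if $d_a>\ell^2/p$. Let $\partial i$ be the set of tests
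containing $i$ that are not large, and call $|\partial i|$ the {\sl type} of
$i$. Let $A_i:=A((d_a)_{a\in\partial i})$, and let $\chi_i$ be the quantity
$\chi$ of the family $(a\setminus\{i\})_{a\in\partial i}$.

\begin{lemma}\label{good}
A good variable $i$ has a type $L\in\cL$, satisfies $y_a=y(K_L)+O(\tau)$ for
$a\in\partial i$, and has $\chi_i=O(\tau^2)$. With probability at least
$1-p^{10}$, each of its large tests contains at least two defectives. Moreover
\begin{equation}\label{share}
T_i\ge A_i+(1-\tO(\tau))\theta(K_L)^L\chi_i+pU_i-p^{10}.
\end{equation}
Good variables of different types share only large tests.
\end{lemma}

For $L\in\cL$ we use the following notation, adding a subscript $L$ when
needed. Let $G$ be the set of good variables of type $L$, and
$\cT:=\bigcup_{i\in G}\partial i$. A test $a\in\cT$ has $d_a\le1/p$. It
consists of $g_a$ variables of $G$ and $\nu_a$ bad ones. Put
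$g_{ab}:=|a\cap b\cap G|$ for distinct $a,b\in\cT$, and $g_{aa}:=0$. If
$G\ne\emptyset$, define $\bar K$ and $\xi_a:=y_a-y(\bar K)$ by the condition
$\sum_{a\in\cT}g_a\xi_a=0$. Set
\[
\sV:=\sum_{a\in\cT}g_a\xi_a^2,\qquad \sB:=\sum_{a\in\cT}\nu_a,\qquad
\sE:=\sum_{i\in G}\chi_i .
\]
Keeping only the quadratic terms in the definition of $\chi_i$ gives
\begin{equation}\label{pairs}
\sE\ge(1-O(\tau))\,p\,r(K_L)^2\sum_{a<b}g_{ab}(g_{ab}-1).
\end{equation}

\begin{lemma}\label{ones}
If $G\neq\emptyset$, then
$\sum_{i\in G}U_i\ge u_L(\bar K)\big[|G|-\tO(\sV+\sB+\sE+Np)\big]$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{low}]
Expand each $A_i$, $i\in G$, around the constant vector $y(\bar K)$. The linear
terms add up to zero, so Lemma~\ref{opt}(a) gives
$\sum_{i\in G}A_i\ge|G|A_L(\bar K)+cp\sV$. Insert this and Lemma~\ref{ones} in
\eqref{share}. Since $u_L(\bar K)=p^{\kappa+o(1)}$ and $\theta(K_L)^L\asymp p$,
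the errors involving $\sV$ and $\sE$ are absorbed, and
\[
\sum_{i\in G}T_i\ge|G|\Phi_L+(1-\tO(\tau))\theta(K_L)^L\sE
-p^{1+\kappa-o(1)}(\sB+Np).
\]
If a bad variable $i$ lies in $n$ tests of $\bigcup_L\cT_L$, then $T_i\ge pn$.
As $\Phi\le3p\ell$,
\[
T_i-\Phi\ge p\max(\tau^2,n-3\ell)\ge p\tau^2(1+n)/(7\ell).
\]
Let $\sD$ be the number of bad variables plus $\sum_L\sB_L$. The last bound
absorbs the errors involving $\sB$, and we obtain
\begin{equation}\label{master}
T(\mathcal G)-N\Phi+Np^{2+\kappa-o(1)}\ge
\sum_{L\in\cL}\Big[|G_L|(\Phi_L-\Phi)+(1-\tO(\tau))\theta(K_L)^L\sE_L\Big]
+\frac{p\tau^2}{8\ell}\sD .
\end{equation}
Every term on the right is nonnegative. Since $\Lambda_L\le2\ell^2$, we may
assume that their sum is at most $2\ell^2$. Then $Np\ge\tau^{-4}$ gives
$\sD=\tO(N\tau^2)$.

The types with $|G_L|\ge\tau N$ account for at least $(1-2\tau)N$ variables.
Among these types fix the one, $L$, with the least $\Phi_L$. Then
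\[
2\ell^2\ge\sum_{L'}|G_{L'}|(\Phi_{L'}-\Phi)\ge(1-2\tau)N(\Phi_L-\Phi),
\]
so this sum is at least $N(\Phi_L-\Phi)-\tO(\tau)$.

It remains to bound $\sE_L$, by the classical convexity count of loops of length
four \cite{KST}. We have $\sum_{a\in\cT}d_a=L|G|+\sB$ and $\sB=\tO(\tau|G|)$,
whence $|\cT|=(1+\tO(\tau))L|G|/K_L$. The mean $m$ of $g_{ab}$ over pairs of
tests in $\cT$ is therefore
\[
m=|G|\binom L2\Big/\binom{|\cT|}2\ge(1-\tO(\tau))\,m_L\frac N{|G|}.
\]
By Jensen's inequality and the properties of $w$,
\[
\sum_{a<b}g_{ab}(g_{ab}-1)\ge|G|\binom L2m\,w(m)
\ge\frac{(L-1)^2K_L^2}2\big(w(m_L)-\tO(\tau)\big).
\]
Now \eqref{pairs} and Lemma~\ref{opt}(b) give
$\theta(K_L)^L\sE_L\ge\Lambda_L-\tO(\tau)$, and \eqref{master} yields the
theorem.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{opt}}

Put $t=-\log q$, $c_0=(\log2)^{-2}$ and $z_a=t(d_a-1)$. Then
$e^{-y_a}+e^{-z_a}=1$ and $1/d_a=t/(z_a+t)$. As a function of $y$, at $y=\log2$
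we have $z=\log2$, $z'=-1$ and $z''=2$, so
\begin{equation}\label{taylor}
\frac1z-c_0y=\frac{1-\log2}{(\log2)^3}(y-\log2)^2+O(|y-\log2|^3).
\end{equation}
Since $\prod_a\theta(d_a)=e^{-\sum y_a}$ is convex, this gives (a). Also
$c_0yz\le1$, with equality only at $y=\log2$. Indeed $\log v\log(1-v)$ is
symmetric about $1/2$, and its derivative has the sign of
$(1-v)\log(1-v)-v\log v$, which is strictly concave on $[0,1/2]$ and zero at
both ends.

Let $Y_0=\log(q/(c_0t))=L_0\log2+O(p)$ and $x=\sum_ay_a-Y_0$. We have the
identity
\[
\frac At=c_0(Y_0+1)+R-c_0\sum_a\frac{y_a}{d_a},\qquad
R:=c_0(e^{-x}-1+x)+\sum_a\frac{1-c_0y_az_a}{z_a+t}.
\]
All terms of $R$ are nonnegative. Since $y_a\le\ell$, we have
$\sum_ay_a/d_a\le\ell A$, which is $\tO(p)$ for every vector considered below.
For a constant vector with $L=L_0+O(1)$ and $x=O(1)$, \eqref{taylor} gives
\[
R=c_0(e^{-x}-1+x)+\frac{1-\log2}\ell\Big(L_0-L+\frac x{\log2}\Big)^2
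+O(\ell^{-2}),
\]
whose minimum over $x$ is
\begin{equation}\label{minR}
(1-\log2)(L-L_0)^2/\ell+O(\ell^{-2}).
\end{equation}

Let $\Psi$ be the infimum of $A$ over vectors of any length with entries in
$[2,\ell^2/p]$. Suppose that $A(d)\le\Psi+3p\tau^2$, where $d$ either has
entries in this range or is constant. By \eqref{minR}, $R=O(1/\ell)$. Hence
$x=o(1)$, and each $z_a$ is either $\log2+o(1)$ or at least $c\ell$. We exclude
the second possibility. For entries in $[2,\ell^2/p]$, deleting such an entry
would lower $A$ by $1/d_a-O(pe^{-z_a})\ge p/(2\ell^2)$, to below $\Psi$. For
constant $d$, it would give $\sum y_a=o(\sum1/z_a)=o(1)$, contradicting
$x=o(1)$.

So $d$ lies in the cube of (a). The minimizer of $A$ on that cube is unique,
hence a constant vector, with entry $K_L^*$ say, and
$\Psi\le A_L(K_L^*)\le A(d)$. By (a), $y_a=y(K_L^*)+O(\tau)$. At the minimizer,
$R=O(1/\ell)$ and \eqref{taylor} give $y(K^*_L)=\log2+O(1/\ell)$, so
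$L=L_0+O(1)$. Now \eqref{minR} forces $L\in\cL$, and shows that $\Psi/p$ equals
the right side of \eqref{expansion}.

Finally take either $L\in\cL$. By \eqref{minR}, $K_L^*$ has $R=O(1/\ell)$, so
$x=o(1)$. For any constant vector of this length with $x=o(1)$ we have
$\theta\to1/2$, $Kp\to\log2$ and $\theta^L\sim c_0p$. Therefore
$K\theta^{L-1}\to2/\log2$, $f_L(K)\to\frac12e^{-2/\log2}$ and
$u_L(K)=p^{\kappa+o(1)}$. It follows that
\[
A_L(K_L)\le\Phi_L\le A_L(K_L^*)+p^{1+\kappa-o(1)}.
\]
Thus $K_L$ also has $x=o(1)$ and lies in the cube, and (a) gives
$y(K_L)=y(K_L^*)+O(\tau)$. Also $\Psi\le\Phi\le\Psi+p\tau^2$, so (c) and (d)
follow from the previous two paragraphs. The equation $A_L'(K^*_L)=0$ reads
$tqK^2\theta^Lr=1$ at $K=K_L^*$, which completes (b).
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{cover}}

Let $I=\{l:n_l\ge2\}$. The bracket defining $\chi$ vanishes off $I$, and on $I$
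it is at least $\frac14\binom{n_l}2\ge n_l/8$. Hence $s\le8\chi$, and for
$l\in I$ the product $\prod(1+r_b)$ is at most a constant times the bracket.

Assume $s\le c$. Put $s_b=p|P_b\cap I|$, so that $\sum_bs_b=s$, and
\[
\theta_b':=1-q^{|P_b\setminus I|}=\theta_b\big(1-r_bs_b+O(s_b^2)\big),\qquad
v_l:=\prod_{b:\,l\in P_b}\frac1{\theta'_b}=(1+O(s))\prod_{b:\,l\in P_b}(1+r_b).
\]
Given the defectives in $I$, the probability in question is the product of
$\theta_b'$ over the sets that they miss. For a lower bound keep the
configurations with at most one defective in $I$. For an upper bound allow each
defective $l\in I$ to gain the full factor $v_l$. This gives
\[
q^{|I|}\Big(1+\frac pq\sum_{l\in I}v_l\Big)\le
\Pi\prod_b\frac{\theta_b}{\theta_b'}\le\prod_{l\in I}(q+pv_l).
\]
As $p\sum v_l=O(\chi)$, (b) follows. For small $\chi$ both bounds equal
$1+p\sum(v_l-1)+O(\chi^2)$, while
$\prod\theta_b'/\theta_b=1-\sum r_bs_b+O(\chi^2)$. This proves (a).

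For (c), replace some $l\in I$ by a fresh independent variable in one of its
sets. Conditioning on all other variables shows that $\Pi$ does not increase.
One such step satisfies $\chi_{\rm old}=O(\chi_{\rm new}+p)$, and repeated
steps lead to $\chi=0$. So if $\chi$ is not already small, we can stop when it
lies between two small positive constants, and apply (a).
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{good}}

A good $i$ has $\sum_{a\ni i}1/d_a<1$, so $d_a\ge2$ for all its tests. A large
test has fewer than two defectives with probability at most
$(1+d_a)q^{d_a-1}\le p^{10}/d_a$, and summing proves the statement on large
tests. Thus
\[
T_i\ge A_i+q(\Pi-1)\prod_{a\in\partial i}\theta(d_a)+pU_i-p^{10},
\]
where $\Pi$ refers to the family $(a\setminus\{i\})_{a\in\partial i}$. By the
FKG inequality $\Pi\ge1$. Lemma~\ref{opt}(c) now gives the type and the test
sizes, and then $\Pi-1=O(\tau^2)$. Lemma~\ref{cover}(c) gives
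$\chi_i=O(\tau^2)$, and Lemma~\ref{cover}(a) gives \eqref{share}. Lastly, by
Lemma~\ref{opt}(b) the two values $y(K_L)$ differ by at least $c/\ell$, which
is much larger than $\tau$.
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{ones}}

Write $\theta=\theta(\bar K)$, $f=f_L(\bar K)$ and $u=u_L(\bar K)$. By
\eqref{pairs} and $\sum_{a,b}g_{ab}\le L^2N$,
\[
\sS:=p\sum_{a,b}g_{ab}^2=\tO(\sE+Np).
\]
Call $j\in G$ {\sl clean} if $p\sum_{b\in\partial j}\nu_b\le1/100$, and
$pg_{bb'}\le L^{-3}$ for all $b\in\partial j$ and $b'\in\cT$. At most $100\sB$
variables fail the first condition. At most $pL^6\sS$ tests $b$ violate the
second, so at most $L^6\sS$ variables fail it. Hence the numbers
\[
\epsilon_j:=\chi_j+p\sum_{b\in\partial j}\nu_b+\mathbf 1\{j\text{ is not clean}\}
\]
satisfy $\sum_{j\in G}\epsilon_j=\tO(\sB+\sE+Np)$.

For $j\in G$ and $b\in\partial j$ let
$b^j:=\{l\in G\setminus\{j\}:\partial l\cap\partial j=\{b\}\}$. For fixed $j$
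these sets are disjoint, and
\begin{equation}\label{private}
p\sum_{b\in\partial j}(d_b-1-|b^j|)\le8\chi_j+p\sum_{b\in\partial j}\nu_b .
\end{equation}
For $a\in\partial j$ let $Z_{ja}$ be the event that $b^j$ contains a defective
for every $b\in\partial j\setminus\{a\}$, and let
$Y_{ja}:=Z_{ja}\cup\{x_j=1\}$. Both are increasing events of probability
$O(p)$, and $Z_{ja}$ involves no variable of $a$. If $a$ is positive and
$Y_{ja}$ holds, then all tests in $\partial j$ are positive.

Let $F_a$ be the probability that $Y_{ja}$ fails for all clean $j\in a$. A
defective $i$ is undetermined when each of its tests contains another suspect.
The large tests of $i$, and of the at most $L/p$ good variables in the tests of
$\partial i$, are handled by Lemma~\ref{good}. So the FKG inequality gives
\begin{equation}\label{UF}
U_i\ge\prod_{a\in\partial i}\big(1-F_a-O(p)\big)_+-p^8,
\end{equation}
where the $O(p)$ accounts for leaving out $j=i$.

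For increasing events $Y_1,\dots,Y_n$ the function
$\sum_{j<n}\mathbf 1_{Y_j}-\mathbf 1_{\bigcup_{j<n}Y_j}$ is increasing, so its
covariance with $\mathbf 1_{Y_n}$ is nonnegative. By induction, the probability
that no $Y_j$ occurs is at most
$\prod_j(1-\PP(Y_j))+\sum_{j<j'}\Cov(Y_j,Y_{j'})$. This is a standard
inequality of Newman's type \cite{Newman}. With sums over clean variables of
$a$, it gives
\begin{equation}\label{newman}
F_a\le e^{-\mu_a}+C_a,\qquad\mu_a:=\sum_j\PP(Y_{ja}),\qquad
C_a:=\sum_{j<j'}\Cov(Z_{ja},Z_{j'a}).
\end{equation}

{\sl The covariances.} By \eqref{private}, Lemma~\ref{cover} applies to the sets
$b^j$ of clean variables. Suppose first that
$\partial j\cap\partial j'=\{a\}$. Each variable lies in at most two of the
sets defining $Z_{ja}$ and $Z_{j'a}$. So this family has
$\chi\le4p\sum g_{bb'}\le4/L$, where $b\in\partial j\setminus\{a\}$ and
$b'\in\partial j'\setminus\{a\}$. The covariance is therefore
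$O(p^3)\sum g_{bb'}$.

If instead $|\partial j\cap\partial j'|\ge2$, discard the sets $b^{j'}$ with
$b\in\partial j$. The same argument gives
\[
\PP(Z_{ja}\cap Z_{j'a})=O(p^2)\prod_{b\in\partial j\cap\partial j'}(1+r(d_b)),
\]
and the sum of these terms over $j'$ is $O(p\chi_j)$. Writing $g$ for the
matrix $(g_{ab})$, we conclude that
\[
C_a\le O(p^3)(g^3)_{aa}+O(p)\sum_{j\in a\cap G}\chi_j .
\]
The symmetric nonnegative matrix $g$ has row sums at most $L/p$, so
$\tr g^3\le(L/p)\tr g^2=L\sS/p^2$. As $g_a\le1/p$,
\begin{equation}\label{covsum}
\sum_ag_aC_a=\tO(\sE+Np).
\end{equation}

{\sl The means.} Let $\sigma_j:=\sum_{b\in\partial j}\xi_b$. Then
$\sum_{j\in G}\sigma_j=0$, $\sum_{j\in G}\sigma_j^2\le L\sV$, and
\[
\prod_{b\in\partial j\setminus\{a\}}\theta(d_b)=\theta^{L-1}e^{\xi_a-\sigma_j}
\ge\theta^{L-1}(1+\xi_a-\sigma_j).
\]
By \eqref{private},
\[
\mu_a\ge\sum_{j\in a\cap G}
\big[p+q\theta^{L-1}(1+\xi_a-\sigma_j)-O(p\epsilon_j)\big].
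\]
Substitute $g_a=\bar K+\xi_a/y'(\bar K)+O(\xi_a^2/p)-\nu_a$, noting that
$|y'(\bar K)|\asymp p$. This yields
\[
\mu_a\ge\bar K(p+q\theta^{L-1})+\alpha_a
-O\Big(\xi_a^2+p\nu_a+p\sum_{j\in a\cap G}\epsilon_j\Big),\qquad
\alpha_a:=k_1\xi_a-k_2\,p\sum_{j\in a\cap G}\sigma_j,
\]
where $k_1,k_2=O(1)$ do not depend on $a$. We have $\alpha_a=\tO(\tau)$, and
$\sum_ag_a\alpha_a^2=\tO(\sV)$ by the Cauchy--Schwarz inequality. The linear
terms nearly cancel. Indeed $\sum_ag_a\xi_a=\sum_j\sigma_j=0$ and
$p|g_a-\bar K|\le O(|\xi_a|)+p\nu_a$, so
\begin{equation}\label{cancel}
\sum_ag_a\alpha_a=-k_2\sum_{j\in G}\sigma_j\sum_{a\in\partial j}p(g_a-\bar K)
=\tO(\sV+\sB).
\end{equation}

{\sl Conclusion.} Since $f=\exp(-\bar K(p+q\theta^{L-1}))+O(p)$ and
$e^{-\mu_a}\le1$, \eqref{newman} gives $F_a\le f-f\alpha_a+O(\zeta_a)$, where
\[
\zeta_a:=p+\alpha_a^2+\xi_a^2+p\nu_a+p\sum_{j\in a\cap G}\epsilon_j+C_a .
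\]
By \eqref{covsum} and the estimates above,
$\sum_ag_a\zeta_a=\tO(\sV+\sB+\sE+Np)$. In \eqref{UF} use
$\prod(1-v_a)_+\ge1-\sum v_a$, valid for $v_a\ge0$, to get
\[
U_i\ge u\Big(1+\frac f{1-f}\sum_{a\in\partial i}\alpha_a
-\tO\Big(\sum_{a\in\partial i}\zeta_a\Big)\Big).
\]
Summing over $i\in G$ and using \eqref{cancel} proves the lemma.
\hfill\IEEEQED

\section{Upper bound on $\oT(N,p)$ via packing graphs}\label{upper}

We first record what Theorem~\ref{pack} implies.

\begin{IEEEproof}[Proof of Theorem \ref{main} and Corollary \ref{cor}]
Combine Theorems~\ref{pack} and \ref{low}, and note that
$\tO(\tau)\le p^{\delta/5}$. The corollary follows from Lemma~\ref{opt}(d),
because $\Lambda_L/(Np)=\tO(p^\delta)$.
\end{IEEEproof}

Let $n_{ij}$ be the number of tests shared by $i$ and $j$, and
$C:=\lceil11/\delta\rceil$. Call a graph {\sl admissible} if
\begin{itemize}
\item all variables have the same degree $L\in\cL$;
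\item all tests have size within $1$ of some $K=K_L(1+O(\tau))$;
\item $n_{ij}\le C$ for all $i\ne j$;
\item any two tests share at most $\Gamma$ variables, where
$p\Gamma=\tO(\eta)$.
\end{itemize}
Such a graph has no large tests, and $\chi_i=O(pL^2\Gamma)=\tO(\eta)$. From now
on $\theta,r,f,u$ are evaluated at $(L,K)$. We write $\PP_i$ for probability
given $x_i=1$. For $a\ni i$ let $B_a$ be the event that $a$ contains a suspect
other than $i$, so that $U_i=\PP_i(\bigcap_{a\ni i}B_a)$.

\begin{lemma}\label{spread}
In an admissible graph, any $k\le6$ given variables other than $i$ are all
suspects with $\PP_i$-probability $O(p^k)$.
\end{lemma}

\begin{lemma}\label{onesup}
In an admissible graph, $U_i\le u+\tO(\eta u+\eta^2)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{pack}]
Let $K=NL/M$. The list consists of successive partitions, so every test has
size $\lfloor K\rfloor$ or $\lceil K\rceil$. Also $K/K_L=1+O((Np)^{-3/4})$.
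Since $\phi_L'(K_L)=0$ and $K^2\phi_L''=\tO(p)$ near $K_L$, we have
$N\phi_L(K)\le N\Phi_L+\tO((Np)^{-1/2})$.

For two tests, $g_{ab}=|a\cap b|$ is a sum of independent Bernoulli variables,
one for each copy used. All have mean $\rho=1-\tO(\tau)$, except that the last
may have a smaller mean. The total mean is
$m=N\binom L2/\binom M2=m_L(1+O(\tau))$. With $k=\lfloor m/\rho\rfloor$,
\begin{equation}\label{second}
\EE\,g_{ab}(g_{ab}-1)=k(k-1)\rho^2+2k\rho(m-k\rho)=m^2w(m/\rho).
\end{equation}
Two variables in the same copy have $n_{ij}\le1$. In different copies they
receive independent uniform $L$-sets, so $\PP(n_{ij}\ge n)\le(L^2/M)^n$.

Take $\Gamma=\ell^2(1+m)$. If one copy suffices, the graph is admissible.
Otherwise $m\ge\rho$, so $N=O(p^{-2})$. The last estimate, Chernoff's bound and
a union bound then show that the graph is admissible with probability
$1-O(p^6)$. Every packing graph costs at most $M+N\le2N$, so the exceptions are
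negligible.

In an admissible graph, Lemma~\ref{cover}(a) gives
$H_i=(1+\chi_i+O(\chi_i^2))\prod_{a\ni i}\theta(d_a)$. A Taylor expansion gives
$\sum_i\prod_{a\ni i}\theta(d_a)=N\theta^L+\tO(Np^3)$, because
$\sum_i\sum_{a\ni i}(d_a-K)=\sum_a(d_a-K)^2\le M$. With Lemma~\ref{onesup} and
$Np\eta=1+Np^2$, we find
\[
T(\mathcal G)\le N\Phi_L+(1+\tO(\eta))\theta^L\sum_i\chi_i
+\tO(\tau)+Np^{2+\kappa-o(1)}.
\]
Moreover
\[
\sum_i\chi_i\le(1+O(p))\,pr^2\sum_{a<b}g_{ab}(g_{ab}-1)
+O(p)\,\#\{(i,j):i\neq j,\ n_{ij}\ge3\}.
\]
Multiply by $\theta^L$ and take means. The second term contributes
$O(p^2N^2L^6/M^3)=\tO(1/(Np))$. By \eqref{second} and Lemma~\ref{opt}(b), the
first contributes $\Lambda_L+\tO(\tau)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{spread}]
Consider the $kL-O(1)$ tests that contain one of the $k$ variables and avoid
$i$. All of them must be positive. For this family
$s=O(pL^2\Gamma)=\tO(\eta)$. Each of the $k$ variables contributes
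$O(p\theta^{-L})=O(1)$ to $\chi$. Every other variable lies in at most $kC$ of
these tests, so together they contribute $O(s)$. Lemma~\ref{cover}(b) bounds
the probability by $O(\theta^{kL})=O(p^k)$.
\end{IEEEproof}

We use the van den Berg--Kesten (BK) inequality \cite{BK} in the following
form. A {\sl witness} of an increasing event is a set of defectives that forces
it. Take any collection of $n$-tuples $(E_1,\dots,E_n)$ of increasing events.
The probability that some tuple has pairwise disjoint witnesses is at most the
probability that some tuple occurs when, for each $v$, $E_v$ is evaluated on
the $v$-th of $n$ independent configurations. (Replace the variables by $n$
independent copies, one variable at a time. At most one witness uses that
variable, so the probability given all the others cannot decrease.) For a
single tuple the bound is $\prod_v\PP(E_v)$.

\begin{IEEEproof}[Proof of Lemma \ref{onesup}]
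We work under $\PP_i$. Let $a\ni i$ and $j\in a\setminus\{i\}$. If $n_{ij}=1$,
then $j$ is a suspect with probability
$p+q(1+O(\chi_j))\prod_{b\ni j,\,b\ne a}\theta(d_b)$. Otherwise the probability
is $O(p)$. By the FKG inequality,
\begin{equation}\label{Ba}
\PP_i(B_a)\le1-f+O(p)\sum_{j\in a\setminus\{i\}}\epsilon_{ij}+\tO(p),\qquad
\epsilon_{ij}:=\chi_j+\mathbf 1\{n_{ij}\ge2\},
\end{equation}
where the term $\tO(p)$ is absent if all tests have size exactly $K$. At most
$L\Gamma$ variables $j\in a$ have $n_{ij}\ge2$, so
$\PP_i(B_a)\le1-f+\tO(\eta)$.

A {\sl return path} is a simple path $b_0,j_1,b_1,\dots,j_k,b_k$ in the graph,
with $1\le k\le3$, whose variables are suspects other than $i$ and whose last
test contains $i$. Let $\mathcal R_1$ be the event that some return path starts
at a test of $i$. Let $\mathcal R_2$ be the event that there is such a path,
together with a second return path, on disjoint variables, whose first test
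contains a variable of the first path. From a given $b_0$ there are
$O((LK)^{k-1}L\Gamma)$ candidate paths with $k$ variables. Lemma~\ref{spread}
therefore gives
\[
\PP_i(\mathcal R_1)=\tO(\eta),\qquad\PP_i(\mathcal R_2)=\tO(\eta^2).
\]

Suppose that all $B_a$ occur. Choose a suspect $j_a\in a\setminus\{i\}$ for
each $a\ni i$. Let $W_a$ be the set of defectives in the tests of $j_a$ that
avoid $i$; it is a witness of $B_a$. Call distinct $a,a'$ {\sl linked} if some
$l$ lies in $W_a\cap W_{a'}$. In that case there is a walk
$a,j_a,b,l,b',j_{a'},a'$. It contains a return path from $a$ to $a'$, and
$W_a\cup W_{a'}$ is a witness of $\mathcal R_1$.

If some $a$ is linked to more than $3C$ tests, then $\mathcal R_2$ occurs. To
see this, take one return path from $a$. Its variables lie in at most $3C$
tests of $i$, so some $a''$ linked to $a$ contains none of them. Take a return
path from $a$ to $a''$, and keep the part after its last variable in common
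with the first path (all of it, if there is none). By the choice of $a''$ this
part still contains a variable, so it is the required second path.

By the BK inequality, the case with no linked pair has probability at most
$\prod_a\PP_i(B_a)\le u(1+\tO(\eta))$. Suppose now that $a,a'$ are linked and
$\mathcal R_2$ fails. The set $S$ of tests linked to $a$ or $a'$ contains both
and has size at most $6C$. If two tests outside $S$ are linked, then
$\mathcal R_1$ has two disjoint witnesses, which has probability
$\tO(\eta^2)$. Otherwise $\mathcal R_1$ and the events $B_b$, $b\notin S$, have
disjoint witnesses. Summing over the $\tO(1)$ choices of $S$, this has
probability at most $\tO(\eta)(1-f+\tO(\eta))^{L-6C}=\tO(\eta u)$.
\end{IEEEproof}

\section{Latin graphs beat graphs without short loops for
$\beta\in[0,\beta_0)$}\label{upper2}

A Latin square has no loops of length four and many of length six. The latter
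make suspects cluster inside a test, so that the test is more often free of
them. Loops also correlate the different tests of a defective, which is
harmful. We show that the first effect is the stronger one.

\begin{IEEEproof}[Proof of Theorem \ref{phases}]
By Lemma~\ref{opt}(b), $m_L\sim(\log2)^2/(Np^2)$ and $r(K_L)=1+O(1/\ell)$. If
$\beta\le1/2$, then eventually $m_L<1$ and $\Lambda_L=0$. If $\beta>1/2$, then
$w(m_L)=1-O(Np^2)$, so $\Lambda_L=\frac12(\log_2p)^2+O(\ell)$ for both
$L\in\cL$. Theorem~\ref{main} gives the last two cases, and the lower bound in
the first.

For the upper bound in the first case, write $N=N_1+N_2$ with $K^2\mid N_1$ and
$K^2\le N_2<2K^2$. Apply Theorem~\ref{latin} to $N_1$ variables and
Theorem~\ref{pack} to the others. The total cost is at most
$N\Phi-Np^{2+\kappa+o(1)}+\tO(1)$, and the last term is negligible for
$\beta<\beta_0$.
\end{IEEEproof}

Theorem~\ref{latin} reduces to a computation in a single square. Fix a variable
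$i$, and let $J$ consist of the other $3(K-1)$ variables on its three lines.
For $j\in J$ let $S_j$ be the event that the two lines through $j$ that avoid
$i$ are positive. Mark each $j\in J$ independently with probability
$\gamma:=\theta^{L-3}$. Say that $j$ {\sl blocks} if $x_j=1$, or if $j$ is
marked and $S_j$ holds. Let $Q$ be the probability that each of the three lines
of $i$ contains a blocking variable.

\begin{lemma}\label{square}
$Q\le(1-f)^3-cp$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{latin}]
Two variables share at most one line, so $\PP(n_{ij}>C)\le(LK/N)^C$. Two tests
share at least $n\ge2$ variables with probability at most $(K^2/N)^n/n!$. Since
$N\ge K^2$ and $M^2=L^2K^2(N/K^2)^2$, a union bound shows that the graph is
admissible, with $\Gamma=\ell^2$, with probability $1-O(p^6)$. As before we may
ignore the exceptions, and the means below are taken over the admissible event.

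The mean number of pairs with $n_{ij}\ge2$ is $O(L^2K^2)$, so
$\EE\sum_j\chi_j=\tO(1/p)$. By Lemma~\ref{cover}(a),
$\EE\sum_iH_i\le N\theta^L+\tO(1)$.

Let $i$ be an undetermined one, and choose a suspect $j_a\in a\setminus\{i\}$
in each of its tests. For $j\in J$ let $R_j$ be the event that every global
test of $j$ avoiding $i$ contains a defective other than $j$. We have three
kinds of witnesses.
\begin{itemize}
\item For each global $a\ni i$, the set $W_a$ defined above witnesses $B_a$.
\item Let $W_0$ be the set of defectives on the lines that avoid $i$ and pass
through one of the three variables $j_a$ with $a$ a line. For each of these
three, $W_0$ witnesses $x_{j_a}=1$ if this holds, and $S_{j_a}$ otherwise.
\item For each line $a\ni i$ with $x_{j_a}=0$, the defectives in the global
tests of $j_a$ avoiding $i$ witness $R_{j_a}$.
\end{itemize}

Suppose first that these witnesses are disjoint. Apply the BK inequality to the
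collection of all possible choices, with one independent configuration for the
square, one for each $R_j$ and one for each global $B_a$. Lemma~\ref{cover}
gives $\PP_i(R_j)\le\gamma+O(p)\epsilon_{ij}$, and raising the probability of
one mark by $\epsilon$ raises $Q$ by at most $\epsilon$. Together with
\eqref{Ba}, this bounds the probability of the disjoint case by
\[
Q(1-f)^{L-3}+O(p)\sum_{a\ni i}\sum_{j\in a\setminus\{i\}}\epsilon_{ij}.
\]
Summed over $i$, the last term is $\tO(\sum_j\chi_j)$, of mean $\tO(1/p)$.

Suppose next that two witnesses share a variable $l$. Each gives a simple path
$i,a,j_a,b,l$ with $i\notin b$, shortened to $i,a,l$ if $l=j_a$. The union of
the two paths has a loop through a global test. Indeed, a vertex lying on just
one of the paths is on a loop. If one witness is of the first kind, its test
$a$ is such a vertex. Otherwise one is of the third kind, and its test $b$ is
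global. If $b$ also lies on the other path, then both are of the third kind and
$i,a,j_a,b,j_{a'},a'$ is a loop.

So there is a connected subgraph with exactly one loop, passing through a
global test, whose variables are $i$ and $k\le3$ other suspects. Delete an edge
of the loop at that test. The resulting tree has $\tO(K^k)$ embeddings rooted
at $i$. It does not constrain the variable of the deleted edge in the partition
concerned, because a variable has only one test in each partition. Hence the
deleted edge is present with conditional probability $O(K/N)$. By
Lemma~\ref{spread}, this case has mean probability
$\tO(K^kp^kK/N)=\tO(1/(Np))$.

Collecting the terms of \eqref{cost}, the mean cost is at most
\[
N\phi_L(K)-Np(1-f)^{L-3}\big((1-f)^3-Q\big)+\tO(1)+O(Np^6).
\]
Here $\phi_L(K)=\Phi+\tO(p^3)$, as $|K-K_L|\le1$. Lemma~\ref{square} and
$(1-f)^L=p^{\kappa+o(1)}$ complete the proof.
\end{IEEEproof}

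\begin{IEEEproof}[Proof of Lemma \ref{square}]
Let $f_k$ be the probability that $k$ given lines of $i$ contain no blocking
variable, so that $Q=1-3f_1+3f_2-f_3$. Let $J_k\subset J$ be the set of
$k(K-1)$ variables on these lines. Condition on $J_k$ having no defective, and
let $Z:=\sum_{j\in J_k}\mathbf 1_{S_j}$. Let $Z^0$ be binomial with parameters
$k(K-1)$ and $\theta^2$. Since $f=[q(1-\gamma\theta^2)]^{K-1}$,
\[
\frac{f_k}{f^k}=\frac{\EE(1-\gamma)^Z}{\EE(1-\gamma)^{Z^0}}.
\]

Changing one variable changes $Z$ by at most $6$. The Doob martingale of $Z$
thus has at most $K^2$ bounded increments, each of conditional variance $O(p)$.
It follows that $\EE e^{v(Z-\EE Z)}\le e^{O(Kv^2)}$ for $|v|\le1$, and so
$\EE\exp(|Z-\EE Z|/\sqrt K)=O(1)$. The same holds for $Z^0$. Put
$\gamma'=-\log(1-\gamma)$ and $\mu=2/\log2$; then $\gamma'\sim4\mu/K$ by
Lemma~\ref{opt}(b). Taylor's formula gives
\begin{equation}\label{ratio}
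\log\frac{f_k}{f^k}=-\gamma'(\EE Z-\EE Z^0)
+\frac{\gamma'^2}2(\Var Z-\Var Z^0)+O(K^{-3/2}).
\end{equation}

In each direction $v=1,2,3$ there are $K-1$ lines avoiding $i$, and each of
them contains the same number $n_v$ of variables of $J_k$. Up to order,
$(n_1,n_2,n_3)$ equals $(0,1,1)$, $(1,1,2)$ and $(2,2,2)$ for $k=1,2,3$.
Therefore
\[
\sum_vn_v(n_v-1)=k(k-1),\qquad\sum_{v\ne v'}n_vn_{v'}=2k+3k(k-1).
\]
Such a line is positive with probability
$1-q^{K-n_v}=\theta-(1-\theta)(n_v-1)p+O(p^2)$. The two lines defining $S_j$
meet only in $j$, so they are independent under our conditioning. As
$\theta\to1/2$ and $Kp\to\log2$,
\[
\EE Z-\EE Z^0=-\tfrac14k(k-1)\log2+o(1).
\]

The diagonal terms of $\Var Z$ add up to $\Var Z^0+O(1)$. There are
$(K-1)k(k-1)$ ordered pairs $j\ne j'$ for which $S_j$ and $S_{j'}$ involve a
common line. Each has covariance $\theta^3-\theta^4+O(p)\to1/16$. For any other
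pair, Lemma~\ref{cover}(a) gives covariance $(1+o(1))p/16$ times the number of
variables outside $J_k$ at which a line of $S_j$ meets a line of $S_{j'}$.
Lines in different directions meet once, and only $O(K)$ pairs of lines meet in
$J_k$. So these numbers add up to $K^2\sum_{v\ne v'}n_vn_{v'}+O(K)$, and
\[
\Var Z-\Var Z^0=\frac K{16}\Big[k(k-1)+\big(2k+3k(k-1)\big)\log2+o(1)\Big].
\]

Substituting in \eqref{ratio}, we obtain
\[
f_k=f^k\Big(1+\frac{k\alpha+\binom k2\alpha'+o(1)}K\Big),\qquad
\alpha=\mu^2\log2,\qquad\alpha'=2\mu\log2+\mu^2(1+3\log2).
\]
Consequently
\[
Q=(1-f)^3-\frac{3f(1-f)}K\big((1-f)\alpha-f\alpha'+o(1)\big).
\]
Here $\alpha>5.7$, $\alpha'<30$ and $f\to\frac12e^{-2/\log2}<0.03$. Thus
$(1-f)\alpha-f\alpha'>4$ for small $p$, which proves the lemma.
\end{IEEEproof}

\end{document}
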